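# Contextual Combinatorial Bandits with Relative Feedback from Unknown and Changing Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimisation over subsets when the available items change from round to round, the learner sees only a top-$m$ ranking of the subset it plays, and the choice model behind that ranking is unknown. An adversary may pick a new choice model in every round. We require only that pairwise preferences follow utility differences with slope in $[\kappa,1]$, and that disjoint pairs are compared independently. For $d$-dimensional linear utilities with $d$ and $T$ suitably large, we show that the minimax regret is $\tilde\Theta\big(d\sqrt{T/(m\kappa^3)}\big)$. This holds against the best item of each round and, with full rankings, against the best $k$ items. The upper bound extends to general utility classes. The optimal algorithm is not polynomial in $d$. For a fixed but unknown noise law, we also give a polynomial-time algorithm that uses pairs and has regret $\tilde O(d\sqrt T)$.

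## 1 Introduction

Many learning systems show a user several alternatives and record which ones the user prefers. Saha and Gopalan (2019) formalised the resulting regret problem. The learner plays a subset of at most $k$ distinct items, observes its top $m$ items in order, and earns the mean utility of the subset. For a fixed ground set and the multinomial logit (MNL) model, they found that the cost of learning falls with the length of the ranking.

That work closes by asking for a contextual theory, and for a theory of other choice models such as probit or adversarial ones. In applications the two questions arise together. Items are seldom repeated, so the learner must generalise through features. The way users turn utilities into rankings is unknown and differs between users.

The combination is hard because generalising through features needs numerical utility differences. An unknown choice model distorts these by a constant factor, and regression in $d$ dimensions can amplify a distortion by $\sqrt d$. If the model changes every round, it cannot be estimated either. We ask whether the benefit of long rankings survives in this setting. Our contributions are as follows.

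**(1).** For regret against the best item, we prove a lower bound of $\Omega\big(d\sqrt{T/(m\kappa^3)}\big)$ and give an algorithm that matches it, up to a logarithmic factor, in all four parameters (Sec. 3). For a finite utility class $\mathcal F$, $n$ items per round and constant $\kappa$, the same algorithm has regret $\tilde O\big(\sqrt{nT\ln|\mathcal F|/m}\big)$ plus a term independent of $T$. We know of no earlier bound of either order for this problem, even under a known MNL model.

**(2).** When the noise law is unknown but fixed, we obtain regret $\tilde O(d\sqrt T)$ from pairs in polynomial time, for adversarially chosen items (Sec. 3.3).

**(3).** When exactly $k$ items must be played and their full ranking is observed, we prove that the minimax regret against the best $k$ items is $\tilde\Theta\big(d\sqrt{T/(k\kappa^3)}\big)$ (Sec. 4).

Corollary 5 gives the parameter range in which the bounds match. Related work, and the sources of the techniques we use, are discussed in Appendix A.

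## 2 Preliminaries and Problem Statement

**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim$ hide such constants. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Norms are Euclidean. The horizon $T\ge2$ is known.

Each item $a$ includes its context and has an unknown utility $f^*(a)\in[-\frac12,\frac12]$. A *choice model* on a finite item set is a distribution $P$ over rankings of that set. Put $y(a,b)=1$ if $a$ is ranked ahead of $b$, $y(a,b)=-1$ if it is ranked behind, and $y(a,a)=0$. Let $M(a,b)=\mathbf E_P\,y(a,b)$.

**Definition 1 (Compatible choice model).** Let $\kappa\in(0,1]$. The model $P$ is *compatible* with a utility function $f$ if:

- **(A1)** For all items $a,b,i$ with $f(a)\ge f(b)$,
$$\kappa\,(f(a)-f(b))\le M(a,i)-M(b,i)\le f(a)-f(b).$$
- **(A2)** For any four distinct items, $y(a,b)$ and $y(a',b')$ are independent.

For example, rank items by the scores $\varphi(f(a))+\varepsilon_a$, with i.i.d. continuous noise. Then (A2) holds, and (A1) holds whenever $G'\varphi'\in[\kappa,1]$ on the relevant range, where $G(x)=2\Pr(\varepsilon_b-\varepsilon_a<x)-1$. With $\kappa=\frac14$ this covers standard probit, MNL with weights $e^{f(a)}$, and MNL with weights $1+f(a)$.

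**Definition 2 (Utility class).** A *$(d,H)$-class*, with $H\ge1$, is a finite set $\mathcal F$ of functions with values in $[-\frac12,\frac12]$ such that:

- $\ln|\mathcal F|\le H$;
- on each round's item set, $\mathcal F$ spans a space of dimension at most $d$;
- some member of $\mathcal F$ is uniformly within $\xi=1/(kT^2)$ of $f^*$.

*Linear utilities* are $f^*(a)=\langle\theta^*,x_a\rangle$, with observed features $x_a\in\mathbb R^d$, $\|x_a\|\le1$, and $\theta^*\in\Theta=\{\theta:\|\theta\|\le\frac12\}$. A $\xi$-net of $\Theta$ gives a $(d,H)$-class with $H\lesssim d\ln(kT)$. If each round has at most $n$ items, any finite class containing $f^*$ qualifies with $d=n$.

### 2.1 Feedback model

The learner knows $\mathcal F$ and $\kappa$. In round $t$, an adversary who has seen the past picks a finite item set $\mathcal A_t$ and a model $P_t$ compatible with $f^*$. The learner sees only $\mathcal A_t$ and plays a nonempty set $S_t\subseteq\mathcal A_t$ of distinct items. A ranking is drawn from $P_t$, and the learner observes the first $\min(m,|S_t|)$ items of $S_t$ in order. Here $1\le m\le k-1$.

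### 2.2 Decisions (Subsets) and Regret

We use the two objectives of Saha and Gopalan (2019). Write $f(S)$ for the mean of $f$ over $S$.

**(1). Winner-regret.** Any set with $|S_t|\le k$ may be played, and
$$R_T^1=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f^*(a)-f^*(S_t)\Big).$$

**(2). Top-$k$-regret.** Here $|\mathcal A_t|\ge k$, the learner must play $|S_t|=k$ items, and it observes their full ranking, so $m=k-1$. The regret is
$$R_T^k=\sum_{t=1}^T\Big(\max_{S\subseteq\mathcal A_t,\,|S|=k}f^*(S)-f^*(S_t)\Big).$$

## 3 Minimising Winner-regret

### 3.1 Fundamental lower bound on Winner-regret

**Theorem 3 (Winner-regret lower bound).** Let $\kappa\le1/128$, $T\ge d^2/\kappa^5$ and $d\ge1+512\ln(16kT)$. For every algorithm there is an instance with linear utilities, a fixed item set and a fixed compatible choice model on which
$$\mathbf E R_T^1\ge c\,d\sqrt{\frac{T}{m\kappa^3}}.$$

**Proof sketch.** There is one safe item and many risky items. In one instance, every risky item is worse than the safe item by order $\epsilon/\kappa$. In the other, a typical risky item is worse by order $\epsilon$ and a few are better. The two choice models are designed to give identical feedback until an unusually good risky item is played. Finding one takes about $d^2/(m\kappa^2\epsilon^2)$ rounds. The learner therefore loses either $d^2/(m\kappa^3\epsilon)$ in the first instance or $\epsilon T$ in the second. The complete proof is in Appendix C. $\square$

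**Remark 1.** With pairs and a known link of slope at least $\kappa$, the leading term of the regret is $\tilde O(d\sqrt T/\kappa)$ (Di et al., 2024). The additional factor $\kappa^{-1/2}$ above comes from the ambiguity between the two choice models.

### 3.2 An order-optimal algorithm for Winner-regret

The analysis rests on three ideas.

**(1). Compare items believed to be tied.** A multiplicative distortion does little to a difference near zero. We group items into bands of nearly equal estimated utility and use the linear structure only within bands.

**(2). Check band representatives individually.** A representative is compared with the current leader. This comparison is never extrapolated, so accuracy up to a constant factor suffices.

**(3). Fill the ranking with useful comparisons.** Comparisons within bands are arranged as a matching, and comparisons with the leader as a star. Either way, $m+1$ distinct items supply order $m$ of them.

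We turn these ideas into an algorithm by exploration by optimisation (Lattimore and György, 2021; Xu and Zeevi, 2023). An *experiment* $e$ specifies what to play and which pairwise outcomes $y$ to record. An *environment* is a pair $(f,P)$, where $f\in\mathcal F$ and $P$ is compatible with some function within $\xi$ of $f$. Let $r_f(e)$ be the expected one-round regret of $e$, computed with $f$. Appendix B lists the finitely many experiments.

**Algorithm 1** (parameter $\gamma$). Let $\mu_1$ be uniform on $\mathcal F$. In round $t$:

1. Choose a distribution $p$ over experiments, and distributions $\mu'(\cdot\mid e,y)\ge\mu_t/T$ on $\mathcal F$, to minimise
$$\sup_{(f,P)}\ \mathbf E_{e\sim p,\ y}\Big[r_f(e)-\gamma\ln\frac{\mu'(f\mid e,y)}{\mu_t(f)}\Big],$$
where $y$ is the output of $e$ under $P$.
2. Run $e\sim p$, observe $y$, and set $\mu_{t+1}=\mu'(\cdot\mid e,y)$.

**Theorem 4 (Winner-regret upper bound).** Let $\mathcal F$ be a $(d,H)$-class and put $D=d+\kappa^{-6}$. With $\gamma$ as specified in Appendix D, Algorithm 1 satisfies, against every adversary,
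$$\mathbf E R_T^1\ \lesssim\ \sqrt{TH\ln T\,\Big(\frac{D}{m\kappa^3}+\frac1{\kappa^4}\Big)}+\frac{DH}{\kappa^5}.\tag{1}$$

**Proof sketch.** By minimax duality, it suffices to trade regret against information under an arbitrary prior. Suppose a hypothesis $f$ prefers some item to the leader. Either $f$ also favours a representative of that item's band, which the star detects, or $f$ varies within bands, which the matching detects. We do this at every dyadic gap scale and explore a scale with probability inversely proportional to its size. The complete proof is in Appendix D. $\square$

**Corollary 5.** Suppose that the conditions of Theorem 3 hold, and that $d\ge\kappa^{-6}$, $m\le\kappa d$ and $T\ge md^2/\kappa^7$. Then the minimax Winner-regret for linear utilities is $d\sqrt{T/(m\kappa^3)}$, up to a factor $O(\ln(kT))$.

This follows by substituting $H\lesssim d\ln(kT)$ in (1).

**Remark 2.** The gain from $m$ must stop near $m=d$. An adversary can offer two items per round and pose $d$ separate two-armed problems, which forces regret $\Omega(\sqrt{dT})$.

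**Remark 3.** Theorem 4 uses (A1) only with $i=b$. The adversary may therefore multiply each pair's utility difference by its own factor in $[\kappa,1]$, afresh in every round. No link function needs to exist.

### 3.3 A polynomial-time algorithm for a fixed noise law

Let $\mathcal G$ be the set of odd functions on $\mathbb R$ whose slopes lie in $[\kappa,1]$. Suppose that utilities are linear and that $M(a,b)=g(f^*(a)-f^*(b))$ in every round, for one unknown $g\in\mathcal G$. This includes every compatible model with scores $f^*(a)+\varepsilon_a$ and a fixed i.i.d. noise law.

**Theorem 6.** Let $L=\ln(eT)$. Algorithm 2 (Appendix E) plays at most two items per round and satisfies
$$\mathbf E R_T^1\lesssim (d+L^4\kappa^{-9})\,L^2\kappa^{-9/2}\sqrt T .$$
Its work in round $t$ consists of $O(|\mathcal A_t|T^3)$ projected steps, each of which solves a convex quadratic program in at most $T$ variables.

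**Proof sketch.** The algorithm plays the greedy item against its most optimistic challenger. It searches the nonconvex set of plausible parameters with the Isotron update (Kalai and Sastry, 2009; Kakade et al., 2011). A low-regret learner mostly compares nearly tied items. On such data the unknown link behaves like $\tilde O(d)$ extra parameters, which in turn keeps the regret low. An induction closes this loop. $\square$

## 4 Minimising Top-$k$-regret

### 4.1 Regret lower bound for Top-$k$-regret

**Theorem 7.** Under the conditions of Theorem 3, every algorithm has $\mathbf E R_T^k\ge c\,d\sqrt{T/(k\kappa^3)}$ on some instance with linear utilities.

**Proof sketch.** We use the construction of Theorem 3 with $k$ safe items, and count information and regret per risky item played (Appendix C). $\square$

### 4.2 An order-optimal algorithm for Top-$k$-regret

**Theorem 8.** For every $(d,H)$-class, Algorithm 1 run with the Top-$k$ objective has $\mathbf E R_T^k$ bounded as in (1), with $m=k-1$. Under the conditions of Corollary 5, the minimax Top-$k$-regret is therefore $d\sqrt{T/(k\kappa^3)}$, up to a factor $O(\ln(kT))$.

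**Proof sketch.** The estimated $k$-th best item takes the role of the leader. If $q$ members of the estimated best set are close to it, then at most $q$ mistakes are possible at that scale, and $q$ slots are cheap to use for exploration. When $q=1$, two candidates cannot be shown together cheaply. We then show one of them at random and compare it with a fixed third item (Appendix D). $\square$

## 5 Conclusion and Future Work

A ranking of length $m$ reduces contextual regret by a factor $\sqrt m$, up to $m$ of order $d$, even when the choice model is unknown and changes adversarially. Several questions remain open. Algorithm 1 is exponential in $d$ for linear utilities, while Algorithm 2 needs a fixed link and gains nothing from $m$. We have not treated Top-$k$-regret with partial rankings, gap-dependent bounds, or correlated models that violate (A2). The exact dependence on $\kappa$ in low dimension is also unresolved.

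# Supplementary Material

## A Related Works

**Contextual preference bandits.** Saha (2021) studies linear utilities under MNL winner feedback. Bengs et al. (2022) and Di et al. (2024) obtain $\tilde O(d\sqrt T)$ regret for pairs with a known link. Ben Yahmed et al. (2026) treat general utility classes under the Bradley–Terry model. Saha and Krishnamurthy (2022) allow general pairwise preferences, but these must belong to a known class, and the regret grows with the number of items. Lee et al. (2025) show a benefit from longer rankings under the Plackett–Luce model. Their main results concern the error of a final policy rather than cumulative regret.

**Other choice models.** Saha and Gopalan (2020) study best-item identification in random utility models without contexts. If the utilities themselves are adversarial, relative feedback can force linear regret (Cesa-Bianchi and Papini, 2026; M. Liu et al., 2026). Our adversary controls the items and the choice model, while the utility function stays fixed.

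**Absolute feedback.** Kang et al. (2026) and Dey et al. (2026) study a fixed unknown link with stochastically drawn items. Lattimore (2021) treats convex functions of a linear index. C. Liu et al. (2023) and H. Liu et al. (2024) allow errors proportional to the gap from the optimum, with a proportionality factor that shrinks with $d$. We allow a constant factor, but constrain every pair.

**Techniques we borrow.** The trade between regret and information is due to Russo and Van Roy (2016). Lemma 9 follows Lattimore and György (2021) and Xu and Zeevi (2023). Lemma 10 is the volumetric spanner bound (Hazan and Karnin, 2016; Bhaskara et al., 2023). Inverse-gap weighting comes from Abe and Long (1999) and Foster and Rakhlin (2020). Exploring along level sets of a posterior mean is familiar from bandit convex optimisation, for example Lattimore (2021). Algorithm 2 uses the Isotron update, a leader–challenger rule as in Bengs et al. (2022), and a self-bounding argument in the spirit of C. Liu et al. (2023).

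## B Experiments and Information

There are two kinds of experiment.

- A *direct experiment* plays a legal set of at most $m+1$ items, so its full ranking is seen. It outputs $y(a,b)$ for a specified list of at most $k$ pairs in that set. The list may be empty.
- A *probe* is used only for Top-$k$-regret. It is specified by a $(k-1)$-set $R$, an item $i\in R$ and a pair $a,b\notin R$. With probability $\frac12$ it plays $R\cup\{a\}$ and outputs $y(a,i)$. Otherwise it plays $R\cup\{b\}$ and outputs $-y(b,i)$.

A *prior* is a finitely supported distribution on environments. Given a prior and a distribution $p$ over experiments, let $Q$ be the law of $(f,e,y)$. Let $Q'$ be the law obtained when $y$ is instead generated by an independent copy of the environment. Define the *information*
$$I(p)=\big\|\sqrt Q-\sqrt{Q'}\big\|_2^2 .$$
It is at most $\mathrm{KL}(Q\|Q')$, the mutual information between $f$ and $(e,y)$. By Cauchy–Schwarz, every function $X(f,e,y)$ gives
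$$I(p)\ge\frac{(\mathbf E_QX-\mathbf E_{Q'}X)^2}{2\mathbf E_QX^2+2\mathbf E_{Q'}X^2}.\tag{2}$$

**Lemma 9.** Suppose that for every item set and prior, some $p$ satisfies $\mathbf E\,r_f(e)-\gamma I(p)\le\Gamma$. Then Algorithm 1 has expected regret at most $T(\Gamma+2\xi)+\gamma(H+2)$.

*Proof.* Use the variables $p(e)$ and $p(e)\mu'(f\mid e,y)$. They range over a compact convex set. For each environment the objective is continuous and convex in them, because $(x,z)\mapsto x\ln(x/z)$ is convex and the ratios $\mu'/\mu_t$ are bounded above and below. Its average is affine in the prior. By the minimax theorem, the optimal value equals the supremum over priors of the minimal average objective.

For a given prior, take the assumed $p$. Let $\mu'$ be $(1-1/T)$ times the posterior of $f$, plus $\mu_t/T$. If $\nu$ is the prior law of $f$, then
$$\mathbf E\ln\frac{\mu'(f\mid e,y)}{\mu_t(f)}\ge\ln(1-1/T)+\mathrm{KL}(Q\|Q')+\mathrm{KL}(\nu\|\mu_t)\ge I(p)-\frac2T .$$
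So the optimal value is at most $\Gamma+2\gamma/T$.

Apply this in every round to $(f,P_t)$, where $f\in\mathcal F$ approximates $f^*$. The logarithms telescope to at most $H$. Replacing $f$ by $f^*$ costs at most $2\xi$ per round. $\square$

**Lemma 10.** For any $r$-dimensional space of real functions on a finite set, there is a subset $V$ with $|V|\le2r$ such that $\phi(a)^2\le\sum_{v\in V}\phi(v)^2$ for every point $a$ and every $\phi$ in the space.

*Proof.* If there are at most $2r$ points, take them all. Otherwise represent evaluation at $a$ by $w_a\in\mathbb R^r$. Choose $V$ of size $2r$ to maximise the determinant of $G_V=\sum_{v\in V}w_vw_v^\top$. For $a\notin V$, the Cauchy–Binet formula gives
$$(r+1)\det G_{V\cup\{a\}}=\sum_{v\in V\cup\{a\}}\det G_{(V\cup\{a\})\setminus\{v\}}\le(2r+1)\det G_V .$$
Hence $w_a^\top G_V^{-1}w_a\le1$, and Cauchy–Schwarz gives the claim. For $a\in V$ it is immediate. $\square$

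## C Proofs of Theorems 3 and 7

**Construction.** Put
$$n=d-1,\qquad\lambda=4\kappa\le\tfrac1{32},\qquad\epsilon=\frac n{\sqrt{\lambda^3mT}}\le\lambda,\qquad\Delta=\frac\epsilon8\Big(1+\frac1\lambda\Big).$$
Then $4\epsilon\le\Delta\le\frac14$.

Take a finite set of unit vectors in $\mathbb R^n$ such that every unit vector has inner product at least $\frac23$ with one of them. For each vector $a$ in this set, create $k$ *risky* items with feature $(1,a)/\sqrt2$. Add one *safe* item with feature $0$ for Winner-regret, or $k$ safe items for Top-$k$-regret.

Draw $v\sim N(0,I_n/n)$. Safe items have utility $0$. In instances $0$ and $1$, risky items have utilities
$$f_0(a)=-\Delta+\epsilon\langle v,a\rangle,\qquad f_1(a)=-\epsilon/4+\epsilon\langle v,a\rangle .$$
In instance $j$, rankings follow the Plackett–Luce model with log-weights $\varphi_j(f_j)$. Here $\varphi_0(x)=\lambda x$. The function $\varphi_1$ is continuous, vanishes at $0$, and has slope $\lambda$ below $-\epsilon/8$ and slope $1$ above it. By the choice of $\Delta$, the two log-weights agree on safe items and on all risky items with $\langle v,a\rangle\le\frac18$.

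Let $\mathcal V$ be the event $\frac34\le\|v\|\le2$. Chebyshev's inequality gives $\Pr(\mathcal V)\ge\frac{15}{16}$. On $\mathcal V$, both parameter vectors lie in $\Theta$. Both models are then compatible, since $\tanh(x/2)$ has slope in $[0.39,0.5]$ on $[-1,1]$.

**Charges.** For Winner-regret, charge a round $m$ if it contains a risky item, and $0$ otherwise. For Top-$k$-regret, charge it the number of risky items played.

In instance $0$, on $\mathcal V$, risky items have utility at most $-\Delta/2$. So a round with charge $z$ has regret at least $z\Delta/(4m)$. For Winner-regret this holds because at least half of a charged set is risky. For Top-$k$-regret it holds because $k\le2m$.

**A small charge reveals little.** Run the learner on instance $0$, with its random seed included in the history. Let $N=n^2/(2048\lambda^2\epsilon^2)$. Stop just before the total charge would exceed $N$, or at time $T$. Let $\tau$ be the number of completed rounds, and let $v_t$ be the posterior mean of $v$ after $\min(t,\tau)$ rounds.

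Write the posterior density at time $\tau$ as $e^{-U}$. The prior contributes $nI_n$ to $\nabla^2U$. Each stage of an observed ranking contributes $\lambda^2\epsilon^2$ times the covariance matrix of the selected vector $a$, where $a=0$ for safe items. The trace of this covariance is at most the probability that the stage selects a risky item. A round reports no more risky items than its charge, so
$$\mathbf E\operatorname{tr}\nabla^2U\le n^2+N\lambda^2\epsilon^2 .$$

As in the van Trees inequality, integration by parts gives $\mathbf E\langle v-v_\tau,\nabla U\rangle=n$ and $\mathbf E\|\nabla U\|^2=\mathbf E\operatorname{tr}\nabla^2U$. By Cauchy–Schwarz,
$$\mathbf E\|v_\tau\|^2=1-\mathbf E\|v-v_\tau\|^2\le1-\frac{n^2}{n^2+N\lambda^2\epsilon^2}\le\frac1{2048}.$$
Doob's inequality now gives $\Pr(\max_t\|v_t\|\ge\frac1{16})\le\frac18$.

Every posterior along the way satisfies $\nabla^2U\succeq nI_n$. Under such a density, a linear function of norm one exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$ (Ledoux, 2001). Take $x=\frac1{16}$ and a union bound over the at most $kT$ played items. The probability that some item with $\langle v,a\rangle>\frac18$ is played by time $\tau$ is at most
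$$\tfrac18+kTe^{-n/512}\le\tfrac3{16}.$$

**Conclusion.** If $\Pr(\tau<T)\ge\frac12$, then with probability at least $\frac7{16}$ the event $\mathcal V$ holds and the regret in instance $0$ is at least $N\Delta/(4m)\gtrsim\epsilon T$.

Otherwise, with probability at least $\frac12-\frac3{16}-\frac1{16}=\frac14$, the event $\mathcal V$ holds and no item with $\langle v,a\rangle>\frac18$ is ever played. Such histories have the same likelihood in instance $1$. There, every played item has utility at most $0$, while $k$ items have utility at least $\epsilon/4$. The regret is thus at least $\epsilon T/4$.

In both cases, some fixed $v\in\mathcal V$ and one of the two instances give expected regret $\gtrsim\epsilon T\gtrsim d\sqrt{T/(m\kappa^3)}$. $\square$

## D Proofs of Theorems 4 and 8

Put
$$\beta=\min\Big(\kappa,\frac mD\Big),\qquad\gamma=\max\Big(\frac{CD}{\kappa^5},\ \sqrt{\frac{T\ln T}{\beta\kappa^3H}}\Big),$$
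with $C$ large. The right side of (1) has order $\gamma H$, so we may assume $\gamma\le T$. We fix an item set and a prior, and verify the hypothesis of Lemma 9.

### D.1 Removing the approximation error

The direct output for a pair $(a,b)$ has mean $M(a,b)$. The probe through a fixed item $i$ has mean $\frac12(M(a,i)-M(b,i))$. Call either of these arrays, defined for all pairs, an *oracle*.

By (A1), each entry is within $2\xi$ of the interval with endpoints $\frac\kappa2(f(a)-f(b))$ and $f(a)-f(b)$. Move it to the nearest point of that interval. For outputs, this is achieved by flipping each coordinate with total probability at most $\xi$, using independent coins. This preserves (A2), and changes each of $Q,Q'$ by at most $k\xi$ in total variation. The triangle inequality gives
$$I_{\text{original}}\ge\tfrac12I_{\text{modified}}-8k\xi.\tag{3}$$

From now on we use the modified outputs and write $\kappa$ for $\kappa/2$, which affects only constants. For an oracle and a pair $e=(a,b)$, define
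$$u_f(e)=f(a)-f(b),\qquad M_f(e)=\mathbf E[y(e)\mid f],\qquad\sigma(e)^2=\operatorname{Var}M_f(e).$$
Bars denote prior means. In every environment the mean of $y(e)$ lies between $\kappa u_f(e)$ and $u_f(e)$, and hence so does $M_f(e)$. Taking $X=(M_f(e)-\bar M(e))\,y(e)$ in (2) shows that observing the single pair $e$ gives
$$I\ge\sigma(e)^2/4.\tag{4}$$

### D.2 Nearly tied pairs are informative

**Lemma 11.** Consider $N$ disjoint pairs, and regard $u_f$ and $M_f$ as vectors in $\mathbb R^N$. Let $0<\eta\le1$, assume $\|\bar u\|\le\kappa^2\eta/32$, and put $\pi=\Pr(\|u_f\|\ge\eta)$. For every $1\le j\le N$, one of the following holds:

- some single pair gives $I\ge\kappa^4\eta/(512N)$;
- a uniformly random set of $j$ of the pairs gives $I\ge(j/N)\,\kappa^2\eta^2\pi/32$.

*Proof.* Let $W=\mathbf E\|u_f\|^2$. Note that $\|\bar M\|\le\mathbf E\|u_f\|\le\sqrt W$.

Suppose first that $W\ge\kappa^2\eta/32$. Then $\|\bar u\|\le\kappa\sqrt W/2$, so
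$$\mathbf E\langle M_f-\bar M,u_f\rangle\ge\kappa W-\sqrt W\|\bar u\|\ge\kappa W/2 .$$
By Cauchy–Schwarz, $\sum_e\sigma(e)^2\ge\kappa^2W/4$. The first alternative follows from (4).

Now suppose that $W<\kappa^2\eta/32$. Put $W_0=\mathbf E\min(1,\|u_f\|^2)$, so that $\|\bar M\|\le\sqrt{W_0}+W$. For $\tau\in\{0,\eta\}$ define
$$z_f=\frac{\mathbf 1(\|u_f\|\ge\tau)\,u_f}{\max(1,\|u_f\|^2)},\qquad Z=\mathbf E\langle z_f,u_f\rangle\ge\eta^2\pi .$$
We choose $\tau$ so that $|\langle\bar z,\bar M\rangle|\le\kappa Z/2$, as follows.

- If $\sqrt{W_0}\le\kappa\eta/4$, take $\tau=\eta$. Then $\|\bar M\|\le\kappa\eta/2$ and $\|\bar z\|\le Z/\eta$.
- Otherwise take $\tau=0$, so that $Z=W_0$. Then $\|\bar M\|\le2\sqrt Z$ and $\|\bar z\|\le\|\bar u\|+W\le\kappa\sqrt Z/4$.

Let $A$ be the random set of pairs, put $\rho=j/N$, and take $X=\sum_{e\in A}z_f(e)y(e)$. Then
$$\mathbf E_QX-\mathbf E_{Q'}X=\rho\big(\mathbf E\langle z_f,M_f\rangle-\langle\bar z,\bar M\rangle\big)\ge\rho\kappa Z/2 .$$

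To bound the second moments, condition on $f$, on $A$, and on the environment generating $y$. Write $M$ for that environment's mean vector. By (A2), the conditional second moment of $X$ is at most
$$\sum_{e\in A}z_f(e)^2+\Big(\sum_{e\in A}z_f(e)M(e)\Big)^2 .$$
The first term has expectation at most $\rho Z$. Under $Q$, the inner sum in the second term lies between $0$ and $\sum_{e\in A}z_f(e)u_f(e)\le1$. Its square therefore has expectation at most $\rho Z$. Under $Q'$, Cauchy–Schwarz and independence bound that expectation by $\rho ZW\le\rho Z$.

Both second moments are thus at most $2\rho Z$, and (2) gives $I\ge\rho\kappa^2Z/32$. $\square$

### D.3 Exploring one scale

Let $\hat S$ consist of the best item under $\bar f$ for Winner-regret, or the best $k$ items for Top-$k$-regret. Let $o$ be its worst member under $\bar f$. For Top-$k$-regret, all probes go through a fixed $i\in\hat S\setminus\{o\}$.

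Put $e_a=(a,o)$ for $a\in\hat S$, and $e_a=(o,a)$ otherwise. Then $\bar u(e_a)=|\bar f(a)-\bar f(o)|$. Define the *price* of $a$ as
$$s(a)=\mathbf E[M_f(e_a)_+].$$
For Top-$k$-regret, take the smaller of the values given by the two oracles. Then $s(o)=0$ and
$$\kappa\,|\bar f(a)-\bar f(o)|\le s(a)\le1.\tag{5}$$

Let $U_\delta=\{a:s(a)\le\delta\}$. Call $f$ *$\delta$-surprising* if some $a\in U_\delta$ satisfies
$$u_f(e_a)\le-\delta/8,\qquad\text{or}\qquad s(a)>\delta/2\ \text{ and }\ u_f(e_a)\le\delta/8.\tag{6}$$
Let $\pi_\delta$ be the prior probability of this event.

**Lemma 12.** Let $0<\delta\le2$ and $q\ge2$. Use the direct oracle, or the probe oracle with $q=2$. There is a random list of pairs, involving at most $q$ items of $U_\delta$, such that
$$I\gtrsim\frac{\kappa^4\delta}D\quad\text{(type 1)}\qquad\text{or}\qquad I\gtrsim\min\Big(\kappa,\frac qD\Big)\kappa^2\delta^2\pi_\delta\quad\text{(type 2)}.$$
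When $q=2$, the list is a single pair.

*Proof.* **Step 1: prior means.** If $\sigma(e_a)>\kappa^{3/2}\delta/16$ for some $a\in U_\delta$, then (4) gives type 2. Assume otherwise. We claim that every $a\in U_\delta$ satisfies
$$\bar M(e_a)\ge-\kappa\delta/32,\qquad\text{and}\qquad\bar M(e_a)\ge7\delta/16\ \text{ if }s(a)>\delta/2.\tag{7}$$

Drop $e_a$ from the notation. If $\bar M<0$, then $\bar u\ge0$ and the inequality $x_+\le(x+|\bar M|)^2/(4|\bar M|)$ give
$$|\bar M|\le\mathbf E(u_f)_-\le\mathbf E(u_f)_+\le\frac{\mathbf E(M_f)_+}\kappa\le\frac{\sigma^2}{4\kappa|\bar M|}.$$
This proves the first claim. The second follows from $s(a)\le\mathbf E(M_f)_+\le\bar M_++\sigma$.

**Step 2: bands.** Let $B=d+\lceil3\cdot10^6\kappa^{-6}\rceil\lesssim D$. By (5), $\bar u(e_a)\in[0,\delta/\kappa]$ on $U_\delta$. Cut this range into $B$ equal intervals. Partition $U_\delta$ into at most $4B$ *bands*, according to the interval containing $\bar u(e_a)$, whether $a\in\hat S$, and whether $s(a)>\delta/2$.

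Apply Lemma 10 on $U_\delta$ to the span of $\mathcal F$ and the band indicators. This gives a set $V$ with $|V|\le10B$. It meets every nonempty band, because the indicators belong to the space.

For each surprising $f$, fix an item $a$ satisfying (6). Say that $f$ is of the *first kind* if some $v=v(f)\in V$ in the band of $a$ has $u_f(e_v)\le u_f(e_a)+\delta/16$. Otherwise it is of the *second kind*. One kind has probability $\pi'\ge\pi_\delta/2$, and we may assume $\pi'>0$.

**Step 3: the first kind.** Either $u_f(e_v)\le-\delta/16$, or $s(v)>\delta/2$ and $u_f(e_v)\le3\delta/16$. In both cases $v\ne o$, and (7) gives
$$\bar M(e_v)-M_f(e_v)\ge\kappa\delta/32 .$$

Choose $\min(q-1,|V\setminus\{o\}|)$ items of $V\setminus\{o\}$ uniformly, and pair each with $o$. Each item is chosen with probability $\rho\gtrsim\min(1,q/D)$. Let $X=y(e_{v(f)})$ if $f$ is of the first kind and $v(f)$ is chosen, and let $X=0$ otherwise.

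The two means of $X$ differ by at least $\rho\pi'\kappa\delta/32$, and both second moments equal $\rho\pi'$. So (2) gives type 2.

**Step 4: the second kind.** Obtain $\tilde f$ from $f$ by subtracting, in each band, the mean of $f$ over that band's members of $V$. For $f$ of the second kind, $|\tilde f(a)|>\delta/16$. Lemma 10 then gives
$$\Sigma_f:=\sum_{v\in V}\tilde f(v)^2>\delta^2/256 .$$

In each band, take a uniformly random maximum matching of the members of $V$. If a band has $n\ge2$ such members, each of their pairs is used with probability at least $1/n$. The squared differences of $f$ over all these pairs sum to $n$ times the band's contribution to $\Sigma_f$.

Hence the vector $u_f$ on the matching has $\mathbf E\|u_f\|^2\ge\Sigma_f$, where the expectation is over the matching. Also $\|u_f\|^2\le2\Sigma_f$ always. Therefore $\|u_f\|^2\ge\Sigma_f/2$ with probability at least $\frac13$.

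Put $\eta=\delta/23$. By averaging, some fixed matching has $\Pr(\|u_f\|\ge\eta)\ge\pi'/3$. It has $N\le5B$ pairs, each inside a band, so
$$\|\bar u\|\le\sqrt{5B}\,\frac\delta{\kappa B}\le\frac{\kappa^2\eta}{32}.$$
Lemma 11 with $j=\min(\lfloor q/2\rfloor,N)$ completes the proof. $\square$

### D.4 Combining the scales

Put $q_\delta=|\hat S\cap U_\delta|\ge1$ and $\alpha_\delta=q_\delta/|\hat S|$. We turn Lemma 12 into legal experiments as follows.

- **Winner-regret.** Take $q=m+1$ and play the items involved.
- **Top-$k$-regret, $q_\delta\ge2$.** Take $q=q_\delta$. Play $\hat S\setminus U_\delta$ together with the items involved, and fill the remaining slots from $\hat S\cap U_\delta$.
- **Top-$k$-regret, $q_\delta=1$.** Take $q=2$ and use a probe with $R=\hat S\setminus\{o\}$, which is disjoint from $U_\delta$.

By (5), the prior expected regret of such an experiment exceeds that of $\hat S$ by at most $2\alpha_\delta\delta/\kappa$. In each case, type 2 gives $I\ge c\,\alpha_\delta\beta\kappa^2\delta^2\pi_\delta$.

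**Regret of $\hat S$.** For each $f$, fix an optimal set $S_f$ of size $|\hat S|$. Pair the items $a\in S_f\setminus\hat S$ bijectively with the items $b\in\hat S\setminus S_f$. Such a *swap* has gain
$$g=f(a)-f(b)=-u_f(e_a)-u_f(e_b)\ge0,$$
and the regret of $\hat S$ is the sum of the gains divided by $|\hat S|$.

Define the *size* of a swap as $\max(g,s(a),s(b))\le1$. Suppose the size lies in $(\delta/2,\delta]$. Then $a,b\in U_\delta$, and we claim that $f$ is $\delta$-surprising. If neither item satisfies the first condition in (6), then $g<\delta/4$, so one of them has price above $\delta/2$. Since $g\ge0$, that item satisfies the second condition.

There are at most $q_\delta$ swaps of this size. They contribute at most $\alpha_\delta\delta\pi_\delta$ to the expected regret of $\hat S$.

**The mixture.** Let $\delta_0=C_1/(\gamma\beta\kappa^2)$, with $C_1$ large. Consider the scales $\delta=2^j\delta_0<2$, $j\ge1$. There are $O(\ln T)$ of them. Let $\delta_1$ be the largest scale of type 1, or $0$ if there is none. The expected regret of $\hat S$ is at most
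$$\delta_0+\delta_1+\sum_{\delta>\delta_1}\alpha_\delta\delta\pi_\delta.\tag{8}$$

Define $p$ as follows. If $\delta_1>0$, explore scale $\delta_1$ with probability $\frac12$. Explore each scale $\delta>\delta_1$ with probability $\delta_0/(2\delta)$. With the remaining probability, play $\hat S$.

Information is linear in $p$. A scale $\delta>\delta_1$ contributes to $\gamma I(p)/2$ at least
$$\frac\gamma2\cdot\frac{\delta_0}{2\delta}\cdot c\,\alpha_\delta\beta\kappa^2\delta^2\pi_\delta\ge\alpha_\delta\delta\pi_\delta .$$
This pays for its term in (8). Exploring the scale adds at most $\delta_0/\kappa$ to the regret.

Since $\gamma\ge CD/\kappa^5$, scale $\delta_1$ contributes at least $2\delta_1/\kappa$ to $\gamma I(p)/2$. This pays for both its term in (8) and its exploration.

Thus the expected regret of $p$, minus $\gamma I(p)/2$, is $O(\delta_0\ln T/\kappa)$. By (3), Lemma 9 applies with
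$$\Gamma\lesssim\frac{\ln T}{\gamma\beta\kappa^3}+\gamma k\xi .$$
The total regret is $O\big(T\ln T/(\gamma\beta\kappa^3)+\gamma H\big)$, which gives (1). $\square$

## E Proof of Theorem 6

Notation in this appendix is local. Put $J=d+\lceil C_3L^4/\kappa^9\rceil$ and $\Lambda=C_2JL^2/\kappa^3$, where $C_2$ is large and $C_3$ is large in terms of $C_2$. We may assume $J\le T$, since otherwise the bound is trivial.

In round $s$ the algorithm plays $\{a_s,b_s\}$. Put
$$z_s=x_{b_s}-x_{a_s},\quad y_s=y(b_s,a_s),\quad u_s=\langle\theta^*,z_s\rangle,\quad\zeta_s=y_s-g(u_s).$$
In round $t$, unlabelled sums run over $s<t$. Let $h_\theta\in\mathcal G$ minimise $\sum(y_s-h(\langle\theta,z_s\rangle))^2$, and let $\ell(\theta)$ be the minimum. After sorting the numbers $|\langle\theta,z_s\rangle|$, this is a convex quadratic program. Define
$$G(\theta)=\sum\big(y_s-h_\theta(\langle\theta,z_s\rangle)\big)z_s .$$

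For a nonempty closed convex $K\subseteq\Theta$, let $\Pi_K$ be the projection onto $K$. The routine $\mathrm{Fit}(K)$ starts anywhere in $K$ and makes $16T^2+1$ steps
$$\theta\leftarrow\Pi_K\big(\theta+G(\theta)/(16T^2)\big).$$
It returns the iterate with the smallest $\ell$.

**Algorithm 2.** In round $t$:

1. Let $\hat\theta=\mathrm{Fit}(\Theta)$, and let $a_t$ maximise $\langle\hat\theta,x_a\rangle$.
2. For each item $b$ and each $r\in\{0,1/T,\dots,1\}$, let $K_{b,r}=\{\theta\in\Theta:\langle\theta,x_b-x_{a_t}\rangle\ge r\}$. *Accept* $(b,r)$ if this set is nonempty and $\ell(\mathrm{Fit}(K_{b,r}))\le\ell(\hat\theta)+9\Lambda$. The pair $(a_t,0)$ is accepted, with fit $\hat\theta$.
3. Take an accepted $(b_t,r_t)$ with the largest $r$, and play $\{a_t,b_t\}$.

For $\theta\in\Theta$ and $h\in\mathcal G$, define
$$e_s=g(u_s)-h(\langle\theta,z_s\rangle),\qquad\tilde e_s=u_s-g^{-1}\big(h(\langle\theta,z_s\rangle)\big),\qquad\mathcal E=\sum e_s^2 .$$
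The two errors have the same sign, and $\kappa|\tilde e_s|\le|e_s|\le|\tilde e_s|$.

**Approximating a link.** Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $n\le2T$ be a positive integer. Split $\{x:1/T\le|x|\le1\}$ into $O(nL)$ intervals whose endpoints have ratio at most $1+1/n$. On each interval, $\psi(x)/x$ varies by at most $2/n$.

Replace this ratio on each interval by a multiple of $1/n$ in $[-1,1]$, and set the function to zero for $|x|<1/T$. The result $\psi_n$ satisfies
$$|\psi(x)-\psi_n(x)|\le\begin{cases}3|x|/n,&1/T\le|x|\le1,\\ 1/T,&|x|<1/T.\end{cases}\tag{9}$$
There are $e^{O(nL^2)}$ possible functions $\psi_n$.

**Lemma 13.** With probability at least $1-1/T$, the following holds for all $\theta\in\Theta$, all $h\in\mathcal G$, and every round with $\sum u_s^2\le J^3$:
$$\Big|\sum\zeta_se_s\Big|\le\frac{\mathcal E}8+\Lambda,\qquad\Big|\sum\zeta_s\tilde e_s\Big|\le\frac{\mathcal E}8+\Lambda .$$

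*Proof.* The noise is conditionally 1-sub-Gaussian. So for a predictable sequence $v_s$ and $\lambda,x>0$, with probability at least $1-2e^{-x}$, in all rounds
$$\Big|\sum\zeta_sv_s\Big|\le\frac\lambda2\sum v_s^2+\frac x\lambda.\tag{10}$$

Both $e_s$ and $\kappa\tilde e_s$ have the form $w_s-\psi(\langle\theta,z_s\rangle)$. Here $w_s$ is $g(u_s)$ or $\kappa u_s$, and $\psi$ is 1-Lipschitz with $\psi(0)=0$. In both cases the sum of squares is at most $\mathcal E$.

Round $\theta$ to a $1/T$-net of $\Theta$, which changes the sums by $O(1)$. Expand $\psi$ as $\psi_J$ plus the increments $\psi_n-\psi_{n/2}$ for $n=2J,4J,\dots$, stopping once the resolution is at least $T$. The remainder contributes $O(1)$.

Apply (10) to $w_s-\psi_J(\langle\theta,z_s\rangle)$ with $\lambda=\kappa/16$. Apply it to the increment at level $n$, whose magnitude is at most $9|\langle\theta,z_s\rangle|/n$, with $\lambda=n^2/J^2$. Since $d\le J\le n$, a value $x=O(nL^2)$ covers the union bound at level $n$. Summing over levels bounds both $|\sum\zeta_se_s|$ and $\kappa|\sum\zeta_s\tilde e_s|$ by
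$$\frac\kappa{16}\mathcal E+C\Big(\frac{JL^2}\kappa+\frac L{J^2}\sum\langle\theta,z_s\rangle^2\Big).$$

Finally, $\kappa|\langle\theta,z_s\rangle|\le|u_s|+|e_s|$, so the last sum is at most $2(J^3+\mathcal E)/\kappa^2$. By the choice of $J$ and $\Lambda$, the whole expression is at most $\kappa(\mathcal E/8+\Lambda)$. $\square$

From now on we work on this event, and evaluate $\mathcal E(\theta)$ with $h=h_\theta$.

**Lemma 14.** In a round with $\sum u_s^2\le J^3$, every $(b,r)$ with $\theta^*\in K_{b,r}$ is accepted. Moreover, $\hat\theta$ and the fit of every accepted pair satisfy $\mathcal E\le24\Lambda$.

*Proof.* Put $\ell^*=\sum\zeta_s^2$. Since $\ell(\theta)-\ell^*=\mathcal E+2\sum\zeta_se_s$, Lemma 13 gives
$$\tfrac34\mathcal E-2\Lambda\le\ell(\theta)-\ell^*\le\tfrac54\mathcal E+2\Lambda.\tag{11}$$

Write $h=h_\theta$. The function $h+\kappa(\mathrm{id}-g^{-1}\circ h)$ belongs to $\mathcal G$, because its slopes have the form $\kappa+\sigma(1-\kappa/\tau)$ with $\sigma,\tau\in[\kappa,1]$. The set $\mathcal G$ is convex. Optimality of $h$ therefore gives, with $h_s=h(\langle\theta,z_s\rangle)$,
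$$\sum(y_s-h_s)\big(\langle\theta,z_s\rangle-g^{-1}(h_s)\big)\le0 .$$
Hence
$$\langle G(\theta),\theta^*-\theta\rangle\ge\sum(e_s+\zeta_s)\tilde e_s\ge\tfrac78\mathcal E-\Lambda .$$

Suppose $\theta^*\in K$. If $\mathcal E(\theta)>4\Lambda$, the last expression is at least $1$. As $\|G(\theta)\|\le4T$, one step then reduces $\|\theta-\theta^*\|^2$ by at least $1/(16T^2)$. The diameter of $\Theta$ is $1$, so some iterate has $\mathcal E\le4\Lambda$. By (11), $\ell(\mathrm{Fit}(K))\le\ell^*+7\Lambda$.

In particular, $\ell^*-2\Lambda\le\ell(\hat\theta)\le\ell^*+7\Lambda$. The lower bound proves the first claim. The upper bound shows that accepted fits have $\ell\le\ell^*+16\Lambda$, and (11) proves the second. $\square$

**Completing the proof.** Let $Y_t=\sum_{s\le t}(r_s+|u_s|)^2$. We show by induction that
$$Y_t\le CJ^2L^4/\kappa^9\le J^3.\tag{12}$$
Assume this for $t-1$. Then Lemma 14 applies in every round $j\le t$.

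In round $j$, let $\theta$ be either $\hat\theta$ or the fit of $(b_j,r_j)$. Put $\psi=h_\theta^{-1}\circ g$, an odd function with slopes in $[\kappa,1/\kappa]$. Let $\omega_j$ be the larger of the two values of $|\langle\theta,z_j\rangle-\psi(u_j)|$.

The first fit has $\langle\theta,z_j\rangle\le0$, and the second has $\langle\theta,z_j\rangle\ge r_j$. If $u_j\le0$, the second gives $\omega_j\ge r_j+\kappa|u_j|$. If $u_j>0$, the two fits give $\omega_j\ge\kappa u_j$ and $\omega_j\ge r_j-u_j/\kappa$. In both cases,
$$r_j+|u_j|\le3\omega_j/\kappa^2.\tag{13}$$

To bound $\omega_j$, extend $z_s$ to a vector $w_s$ by adding one coordinate for each interval used in (9) with $n=J$. The coordinate of the interval containing $u_s$, if there is one, equals $u_s$. The other new coordinates are zero. The dimension is $O(JL)$, and $\|w_s\|^2\le5$.

Applying (9) to $\kappa\psi$ gives a vector $\vartheta$ with $\|\vartheta\|^2\lesssim JL/\kappa^2$ such that, for every $s$,
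$$\big|\langle\vartheta,w_s\rangle-\big(\langle\theta,z_s\rangle-\psi(u_s)\big)\big|\le\frac1\kappa\Big(\frac{3|u_s|}J+\frac1T\Big).$$
Also $|\langle\theta,z_s\rangle-\psi(u_s)|\le|e_s|/\kappa$. With $V_j=I+\sum_{s<j}w_sw_s^\top$, Lemma 14 and the induction hypothesis give $\vartheta^\top V_j\vartheta\lesssim\Lambda/\kappa^2$. By Cauchy–Schwarz,
$$\omega_j^2\lesssim\kappa^{-2}\Big(\Lambda\,w_j^\top V_j^{-1}w_j+\frac{u_j^2}{J^2}+\frac1{T^2}\Big).$$

The elliptical potential bound (Abbasi-Yadkori et al., 2011) states that
$$\sum_{j\le t}w_j^\top V_j^{-1}w_j\lesssim\ln\det V_{t+1}\lesssim JL^2 .$$
Together with (13) and $\sum_{j\le t}u_j^2\le J^3+1$, this gives $Y_t\lesssim\Lambda JL^2/\kappa^6$. The implied constant does not depend on $C_3$, so (12) follows for $C_3$ large.

Finally, apply Lemma 14 to the best item of round $t$. It shows that the utility gap of $a_t$ is at most $r_t+1/T$. The regret of the round is therefore at most $r_t+|u_t|+1/T$. By Cauchy–Schwarz and (12), the total is at most
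$$\sqrt{TY_T}+1\lesssim JL^2\kappa^{-9/2}\sqrt T .$$
The failure event of Lemma 13 adds at most $1$ to the expectation. $\square$
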